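\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Sch}{\mathcal S}
\newcommand{\params}{\mathcal P}
\newcommand{\U}{\mathsf U}
\newcommand{\F}{\mathsf F}
\newcommand{\G}{\mathsf G}
\newcommand{\true}{\mathtt{true}}
\newcommand{\fst}{\mathit{first}}
\newcommand{\lst}{\mathit{last}}
\newcommand{\nx}{\mathit{next}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{MTL-Model Checking of a Single Timed Word\\ with Two Parameters is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MTL-model checking of parametric timed automata is undecidable already for one clock (Quaas, 2014). The automaton in that proof has enough behaviours to contain encodings of arbitrary computations. We show that one behaviour suffices. We construct a fixed automaton with two parameters that accepts exactly one finite timed word under each parameter valuation, and for which MTL-model checking is undecidable, with rational or real parameter values. The automaton is flat, every edge tests its only parametric clock for equality, and its second clock is never reset. Deleting the second clock gives undecidability for a fixed flat one-clock automaton with two parameters and only equality guards. For single-word automata of the shape described, the result is tight in three respects: the problem is decidable if there is only one parameter, if the parameters take integer values, or if the formula has no punctual intervals.
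\end{abstract}

\section{Introduction}

Timed automata~\cite{AD94} and metric temporal logic (MTL)~\cite{Koy90} are standard formalisms for describing real-time systems and their requirements. Over finite timed words, and in the pointwise semantics, one can decide whether all behaviours of a timed automaton satisfy an MTL formula~\cite{OW07}.

In a \emph{parametric} timed automaton~\cite{AHV93}, some timing constants are unknown. Emptiness is decidable for such automata if they have a single clock. Nevertheless, Quaas~\cite{Qua14} proved that MTL-model checking is undecidable for deterministic automata with one clock and one parameter.

Determinism means here that the input word determines the run. It does not mean that the system has few behaviours. The automaton of~\cite{Qua14} has a location in which it reads almost any sequence of letters with any timing, and the formula selects the sequences that encode computations of a channel machine. Quaas points out that the proof resembles the one for Freeze LTL and one-counter machines~\cite{DLS08}. In that setting the choice between behaviours is essential: if the machine has a single computation, model checking is decidable~\cite{DLS08}. One may hope for the same here. A time-triggered system, for instance, runs a fixed sequence of periodic activities and has only one behaviour once its periods are chosen.

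In this paper, we show that the problem is undecidable for such systems too. We call an automaton \emph{rigid} if it is flat (no location lies on two simple cycles), every edge tests a clock $x$ for equality, and its only other clock, if any, is never reset and is compared only with constants. A \emph{schedule} is a rigid automaton that accepts exactly one timed word under each valuation. Unless stated otherwise, parameters take non-negative rational values. We prove the following.
\begin{itemize}
\item There is a fixed schedule with two parameters for which MTL-model checking is undecidable (Theorem~\ref{thm_main}). Its word consists of a fixed number of periodic bursts.
\item MTL-model checking is undecidable for a fixed deterministic rigid automaton with one clock and two parameters (Corollary~\ref{cor_one}).
\item MTL-model checking is decidable for rigid automata with one parameter (Theorem~\ref{thm_onepar}). So the second parameter, which is not needed in~\cite{Qua14}, is unavoidable in this class.
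\item For schedules with any number of parameters, model checking is decidable if the formula has no punctual intervals, and also if the parameters take integer values (Theorem~\ref{thm_mitl}).
\end{itemize}
A fixed sequence of bursts cannot spell out a computation, so the method of~\cite{Qua14} does not apply. We reduce from Hilbert's tenth problem instead. Write the two parameter values as $P/N$ and $Q/N$. The digits of $P$ in base $Q$ hold a solution of a Diophantine equation. The residues of $N$ fix the phases of the bursts, and these phases hold a certificate that the solution is correct. The formula checks the certificate by observing which events of different bursts lie at given integer distances.

\paragraph{Related work}
Model checking a single word is known as \emph{path checking}. Without parameters it is easy: for MTL it is in NC over finite timed words~\cite{BO14} and P-complete over periodic data words~\cite{FLQ17}.

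For richer automata, undecidability of model checking is inherited from the emptiness problem. Miller~\cite{Mil00} showed that emptiness is undecidable with one parametric and three non-parametric clocks. Tan and Wang~\cite{TW26} recently proved the same for two parametric clocks and two parameters. They also reduce from Hilbert's tenth problem, and their automata have at most one accepting run per valuation. In their construction the two parametric clocks do the arithmetic, using nested loops. Our automata are flat, have one parametric clock, and are non-empty under every valuation.

Bruy\`ere and Raskin~\cite{BR07} study one parametric clock in discrete time, for a branching-time logic that itself contains and quantifies parameters. They prove undecidability with one parameter for each arithmetic variable, and decidability for a fragment without equality. Our formulae contain no parameters. Hilbert's tenth problem also yields the undecidability of reachability in flat parametric counter automata~\cite{BIL09}.

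Several of our arithmetic devices are borrowed. Obtaining products from least common multiples goes back to Robinson~\cite{Rob49}. Storing data as remainders modulo the terms of an arithmetic progression is G\"odel's $\beta$-function technique. That technique is also used in~\cite{TW26}, where Section~5.1 certifies a bounded product by several congruences, as we do in Lemma~\ref{lem_tests}(d). Making the value of a polynomial appear as one digit of a large number is a coding due to Matiyasevich; see~\cite{Jon82,Mat93}.

\section{Parametric Timed Automata}

Fix a finite alphabet $\Sigma$, a finite set of clocks, and a finite set $\params$ of parameters. A \emph{guard} is a conjunction of constraints $x\sim c$, where $x$ is a clock, $c\in\N\cup\params$ and ${\sim}\in\{<,\le,=,\ge,>\}$. A \emph{parametric timed automaton} $\A$ has finitely many locations, some initial and some final, and finitely many edges. Each edge carries a letter, a guard, and a set of clocks to be reset. A \emph{valuation} is a map $\pi:\params\to\mathbb Q_{\ge0}$. We often write $p$ for $\pi(p)$.

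A \emph{timed word} is a non-empty finite sequence $(a_1,t_1)\dots(a_n,t_n)$ of \emph{events}, with $a_i\in\Sigma$ and real timestamps $0\le t_1\le\dots\le t_n$. A run on this word starts at time $0$ in an initial location with all clocks zero. Clocks grow with time. At time $t_i$ the run takes an edge labelled $a_i$ whose guard holds under $\pi$, and performs its resets. The run is \emph{successful} if it ends in a final location, and $L_\pi(\A)$ is the set of timed words with a successful run. As in~\cite{Qua14}, $\A$ is \emph{deterministic} if it has one initial location and distinct edges with the same source and letter have incompatible guards.

We call $\A$ \emph{flat} if each location lies on at most one simple cycle of edges. We call $\A$ \emph{rigid} if it is flat and
\begin{itemize}
\item its clocks are $x$ and possibly $y$,
\item every guard has a conjunct $x=c$ with $c\in\N\cup\params$, and
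\item $y$ is never reset and never compared with a parameter.
\end{itemize}
A \emph{schedule} is a rigid automaton $\A$ such that, for every $\pi$, the set $L_\pi(\A)$ has exactly one element. We denote this element by $w_\pi$. Algorithms for schedules may assume that their input has this property.

\section{Metric Temporal Logic}

MTL formulae are given by
\[
\varphi::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\U_I\,\varphi ,
\]
where $a\in\Sigma$ and $I$ is a non-empty interval with endpoints in $\N\cup\{\infty\}$. At position $i$ of a timed word, $a$ holds if $a_i=a$. The formula $\varphi_1\U_I\varphi_2$ holds at $i$ if there is $j>i$ such that $t_j-t_i\in I$, $\varphi_2$ holds at $j$, and $\varphi_1$ holds at all positions strictly between $i$ and $j$. We write $w\models\varphi$, or $w\in L(\varphi)$, if $\varphi$ holds at the first position of $w$. We put $\F_I\varphi=\true\,\U_I\varphi$ and $\G_I\varphi=\neg\F_I\neg\varphi$, and we abbreviate intervals by expressions such as ${=}2$ and ${<}4$. An interval $[c,c]$ is \emph{punctual}. The fragment without punctual intervals is MITL~\cite{AFH96}.

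\begin{example}
Let $N$ be a positive multiple of $10$, $p=2/N$ and $q=5/N$. Consider the word with $a$ at times $0,p,2p,\dots,1$ and $b$ at times $1+q,1+2q,\dots,3$. For $0\le up\le 1$, the formula $\F_{=2}b$ holds at time $up$ if, and only if, $5$ divides $u$. Thus the second burst marks a residue class on the positions of the first.
\end{example}

\noindent\textbf{Existential (Universal) MTL-Model Checking Problem}\\
\textbf{INPUT:} A parametric timed automaton $\A$ and an MTL formula $\varphi$.\\
\textbf{QUESTION:} Does $L_\pi(\A)\subseteq L(\varphi)$ hold for some (for every) valuation $\pi$?

\medskip
The problem is stated in~\cite{Qua14} in the existential form. The reduction given there produces a valuation together with a violating word, and so concerns the universal form. We treat both. For a schedule, the existential problem asks whether $w_\pi\models\varphi$ for some $\pi$, and negating $\varphi$ turns either problem into the complement of the other.

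\section{Main Result}

\begin{theorem}\label{thm_main}
There is a deterministic schedule $\Sch$ with two parameters for which the following problem is $\Sigma^0_1$-complete: given an MTL formula $\varphi$, is there a valuation $\pi$ with $w_\pi\models\varphi$? The problem remains undecidable if the parameters range over the non-negative reals.
\end{theorem}

We first show that residue classes suffice to verify arithmetic (Section~\ref{sec_tests}) and to encode a Diophantine equation (Section~\ref{sec_dio}). We then build a schedule that produces all the residue classes we need (Section~\ref{sec_sched}).

\subsection{Arithmetic with Residue Classes}\label{sec_tests}

By a \emph{pair} we mean a pair $(P,Q)$ of coprime positive integers. For $j,k\ge1$ we put
\[
M_j=Q+jP,\qquad \Pi_k=M_1M_2\cdots M_k .
\]
Each $M_j$ is coprime to $P$, and $\Pi_k\ge(P+Q)^k$. Moreover,
\begin{equation}\label{eq_coprime}
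\text{if $J!$ divides $P$, then $M_1,\dots,M_J$ are pairwise coprime.}
\end{equation}
Indeed, a prime dividing $M_i$ and $M_j$, with $i<j\le J$, divides $(j-i)P$. It then divides $P$, and so also $Q$.

A \emph{test} is a first-order formula over $<$ and finitely many unary predicates, where each predicate $X$ has an \emph{index} $j(X)\ge1$. Given a pair, a \emph{placement} assigns to each predicate $X$ one residue class modulo $M_{j(X)}$. Given also $H\in\N$, we evaluate the test in $(\{0,\dots,H\},<)$, with the classes restricted to this domain.

Let $R(P,Q,\bar u)$ be a relation between pairs and tuples of natural numbers. We call $R$ \emph{testable} if for every $k\ge1$ there are a test $\theta(\bar u)$ and a number $J$ with the following properties.
\begin{itemize}
\item \emph{Soundness.} If $\theta(\bar u)$ holds for a pair $(P,Q)$, some placement and some $H$, then $R(P,Q,\bar u)$.
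\item \emph{Completeness.} If $R(P,Q,\bar u)$, $J!\mid P$, and all $u_i\le(P+Q)^k$, then there is a placement under which $\theta(\bar u)$ holds for all sufficiently large $H$.
\end{itemize}
Testable relations are closed under adding, renaming and identifying variables. They are closed under conjunction: use disjoint sets of predicates and the larger $J$.

They are also closed under \emph{bounded projection}. By this we mean passing from $R(P,Q,\bar u,\bar v)$ to $\exists\bar v\,R$ when there is a constant $c\ge1$ such that, whenever witnesses exist, there are witnesses not exceeding $(P+Q+\sum_iu_i)^c$. If $\bar u$ has $n$ entries, all at most $(P+Q)^k$, this bound is at most $(P+Q)^{c(k+n)}$. So it suffices to quantify $\bar v$ in the test for $R$ with exponent $c(k+n)$.

\begin{lemma}\label{lem_tests}
For fixed $c\ge0$, $j,a\ge1$ and $0\le i\le a$, the following relations are testable:
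\begin{enumerate}
\item[(a)] $u<v$, \ $u=v$, \ $u=c$, \ and $u\equiv v\pmod{M_j}$;
\item[(b)] $M_1,\dots,M_a$ are pairwise coprime and $u=\Pi_a$;
\item[(c)] $u+v=z$, and hence every fixed linear equation or inequality with integer coefficients;
\item[(d)] $uP=vQ$;
\item[(e)] $Q^a\mid u$;
\item[(f)] $u=Q^{a-i}P^i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first three relations are definable from the order. For the congruence, use $X(u)\wedge X(v)$ with a predicate $X$ of index $j$.

(b) Take predicates $X_1,\dots,X_a$ with indices $1,\dots,a$. The test states that
\begin{itemize}
\item every $X_j$ contains $0$,
\item for all $j<j'$, some point of $X_j$ has its successor in $X_{j'}$, and
\item $u$ is the least positive point that lies in all $X_j$.
\end{itemize}
The first condition makes $X_j$ the set of multiples of $M_j$. The second then forces pairwise coprimality, and the third gives $u=\Pi_a$. Completeness holds with $J=a$, by~\eqref{eq_coprime} and the Chinese remainder theorem. Note that the tests in (a) and (b) need no bound on their arguments.

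(c) Given $k$, the test states that $u\le z$ and, using (b), that $M_1,\dots,M_{k+1}$ are pairwise coprime and $v,z<\Pi_{k+1}$. For each $j\le k+1$ it has a fresh predicate $Y$ of index $j+1$, and it states that there are points $\alpha\le\beta$ and $\alpha'\le\beta'$ such that
\begin{itemize}
\item $\alpha,\alpha'\in Y$, and no point of $(\alpha,\beta]$ or of $(\alpha',\beta']$ is in $Y$,
\item $\beta\equiv\beta'\pmod{M_{j+1}}$, and
\item $\alpha\equiv0$, $\beta\equiv v$, $\alpha'\equiv u$ and $\beta'\equiv z\pmod{M_j}$.
\end{itemize}
Each congruence uses its own predicate, as in (a).

Suppose that the test holds. Then $\beta-\alpha$ and $\beta'-\alpha'$ lie in $[0,M_{j+1})$ and are congruent modulo $M_{j+1}$, so they are equal. This gives $v\equiv z-u\pmod{M_j}$ for every $j\le k+1$. Hence $\Pi_{k+1}$ divides $u+v-z$. Since $-\Pi_{k+1}<-z\le u+v-z\le v<\Pi_{k+1}$, we obtain $u+v=z$.

For completeness, take $J=k+2$. The bounds hold because $(P+Q)^k<\Pi_{k+1}$. For each $j$, let $Y$ be the set of multiples of $M_{j+1}$, let $\alpha=0$, and let $\beta=v\bmod M_j$. Choose $\alpha'\in Y$ with $\alpha'\equiv u\pmod{M_j}$, and put $\beta'=\alpha'+\beta$. As $\beta<M_j<M_{j+1}$, all conditions hold.

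A linear equation or inequality can be written with non-negative coefficients on both sides. Each side is then computed by a fixed number of additions, and the intermediate values are removed by bounded projection.

(d) Given $k$, let $R_k$ be the relation
\[
M_1,\dots,M_{k+1}\text{ are pairwise coprime},\qquad u,v\le\Pi_k,\qquad M_j\mid u+jv\quad(1\le j\le k+1).
\]
It is testable by (a)--(c). Suppose that it holds. From $uP-vQ=(u+jv)P-vM_j$ we see that $\Pi_{k+1}$ divides $uP-vQ$. As $|uP-vQ|\le\Pi_k\max(P,Q)<\Pi_{k+1}$, we get $uP=vQ$.

Conversely, $uP=vQ$ implies $(u,v)=(tQ,tP)$ for some $t\in\N$, and so $u+jv=tM_j$. If also $(k+1)!\mid P$ and $u,v\le(P+Q)^k$, then $R_k$ holds. Thus a test for $R_k$ with exponent $k$, taken with $J\ge k+1$, is as required.

(e) and (f). Since $P$ and $Q$ are coprime, the solutions in $\N$ of the system
\[
u_lP=u_{l+1}Q\qquad(0\le l<a)
\]
are exactly the tuples $u_l=tQ^{a-l}P^l$ with $t\in\N$. Projecting onto $u_0$ gives (e). For (f), expand $\Pi_a=\sum_lc_lQ^{a-l}P^l$, where the $c_l\in\N$ do not depend on the pair. Using (b) and (c), add the equation $\sum_lc_lu_l=\Pi_a$. It holds exactly when $t=1$. Then project onto $u_i$. Both projections are bounded, and the coprimality demanded by (b) holds when $a!\mid P$.
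\end{proof}

\subsection{Encoding a Diophantine Equation}\label{sec_dio}

Fix a $\Sigma^0_1$-complete set $E$ of positive integers. By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat93}, $E$ is the projection of the set of zeros in $\N$ of an integer polynomial. After homogenizing with a variable $z_1$, we have a non-zero homogeneous polynomial
\[
D(z_0,\dots,z_n)=\sum_{\mu_0+\dots+\mu_n=d}c_\mu\,z_0^{\mu_0}\cdots z_n^{\mu_n}
\]
of degree $d\ge1$ such that $e\in E$ if, and only if, $D(e,1,z_2,\dots,z_n)=0$ for some $z_2,\dots,z_n\in\N$.

Lemma~\ref{lem_tests} does not let us multiply two variables, but it does let us evaluate polynomials in $P$ and $Q$. We therefore store all the unknowns in $P$.

\begin{lemma}\label{lem_dio}
There is a test $\theta(u)$ with the following properties.
\begin{enumerate}
\item If $\theta(e)$ holds for some pair, some placement and some $H$, then $e\in E$.
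\item If $e\in E$, then for every $J$ there are a pair with $J!\mid P$ and a placement under which $\theta(e)$ holds for all sufficiently large $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h_0=0$, $h_i=(d+1)^{i-1}$ for $1\le i\le n$, and $T=(d+1)^n$. For an exponent vector $\mu$ of total degree $d$, let $\langle\mu\rangle=\sum_i\mu_ih_i$. This number is less than $T$. It determines $\mu$, because $\mu_1,\dots,\mu_n$ are its digits in base $d+1$. Writing $\mu!=\mu_0!\cdots\mu_n!$, define
\[
C(Y)=\sum_\mu c_\mu\,\mu!\;Y^{T-\langle\mu\rangle},\qquad
\gamma=(n+1)^d\sum_\mu|c_\mu|\,\mu!\,,\qquad B=Q^{d+1}.
\]
Let $Q>2\gamma$, let $\bar z\in\{0,\dots,Q-1\}^{n+1}$, and put $Z(Y)=\sum_iz_iY^{h_i}$. We claim that
\begin{equation}\label{eq_digit}
D(\bar z)=0\iff C(B)Z(B)^d\equiv r\pmod{B^{T+1}}\ \text{ for some $r\in\Z$ with }2|r|<B^T .
\end{equation}
Write $C(Y)Z(Y)^d=\sum_lf_lY^l$. The multinomial theorem and the injectivity of $\mu\mapsto\langle\mu\rangle$ give $f_T=d!\,D(\bar z)$. Also $\sum_l|f_l|\le\gamma Q^d<B/2$. Hence $r_0=\sum_{l<T}f_lB^l$ satisfies $2|r_0|<B^T$, and
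\[
C(B)Z(B)^d\equiv r_0+f_TB^T\pmod{B^{T+1}} .
\]
If $f_T=0$, we can take $r=r_0$. Conversely, any $r$ as in~\eqref{eq_digit} is congruent to $r_0$ modulo $B^T$, and so equals $r_0$. Then $B$ divides $f_T$, which forces $f_T=0$. This proves~\eqref{eq_digit}.

Let $R(P,Q,e)$ state that $Q>2\gamma$, that $e<Q$, and that there are $u_2,\dots,u_n\in\N$ and $r\in\Z$ with
\begin{gather*}
B^{h_i}\mid u_i\quad\text{and}\quad u_i<QB^{h_i}\qquad(2\le i\le n),\\
P\equiv e+B+u_2+\dots+u_n\pmod{B^{T+1}},\\
C(B)P^d\equiv r\pmod{B^{T+1}},\qquad -B^T<2r<B^T .
\end{gather*}
This relation is testable. Each monomial in $P$ and $Q$ is named by a variable, using Lemma~\ref{lem_tests}(f). The integer $r$ is written as a difference of two natural numbers. Each congruence says that the difference of its two sides is $v-v'$, where $v,v'\in\N$ are divisible by a fixed power of $Q$. What remains are the conditions (c) and (e) of the lemma, and all witnesses can be chosen polynomially bounded. Let $\theta$ be a test for $R$ with exponent $k=1$.

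1. If $\theta(e)$ holds, then so does $R(P,Q,e)$. Put $z_0=e$, $z_1=1$, and $z_i=u_i/B^{h_i}$ for $i\ge2$. These numbers are less than $Q$, and $P\equiv Z(B)\pmod{B^{T+1}}$. By~\eqref{eq_digit} we have $D(\bar z)=0$, and so $e\in E$.

2. Let $D(\bar z)=0$ with $z_0=e$ and $z_1=1$. We may assume that $J$ is at least the number required for the completeness of $\theta$. Choose a prime $Q$ larger than $2\gamma$, $J$ and all $z_i$. Then choose $P>0$ with $P\equiv Z(B)\pmod{B^{T+1}}$ and $J!\mid P$. As $P\equiv e\not\equiv0\pmod Q$, the numbers $P$ and $Q$ are coprime. By~\eqref{eq_digit}, $R(P,Q,e)$ holds with $u_i=z_iB^{h_i}$. Since $e\le P+Q$, completeness applies.
\end{proof}

\subsection{Producing All Placements with One Schedule}\label{sec_sched}

Let $X_1,\dots,X_m$ be the predicates of the test $\theta$ from Lemma~\ref{lem_dio}. Let $j_1,\dots,j_m$ be their indices, and let $K$ be the largest index.

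The schedule $\Sch$ has parameters $p$ and $q$ and consists of bursts $0,1,\dots,2m$. Burst $0$ has period $p$ and supplies the domain $\{0,\dots,H\}$. Burst $h\ge1$ has period $\lambda_h=q+g_hp$, where
\[
g_{2i-1}=K+i,\qquad g_{2i}=j_i\qquad(1\le i\le m).
\]
Burst $2i$ supplies the predicate $X_i$. Burst $2i-1$ serves only to shift its phase.

Formally, $\Sch$ has an initial location $\iota$, a final location $f$, a location $\ell_0$, and locations $\ell_{h,0},\dots,\ell_{h,g_h}$ for $1\le h\le2m$. We write $\ell_{2m+1,0}$ for $f$. The edges are listed below, for $1\le h\le 2m$ and $0\le r<g_h$. Each edge resets $x$.
\[
\begin{array}{llll}
\text{source}&\text{target}&\text{letter}&\text{guard}\\\hline
\iota&\ell_0&a_0&x=0\\
\ell_0&\ell_0&a_0&x=p\wedge x>0\wedge y<1\\
\ell_0&\ell_{1,0}&b_0&x=p\wedge y\ge1\\
\ell_0&f&\#&x=p\wedge x=0\\
\ell_{h,r}&\ell_{h,r+1}&\#&x=p\\
\ell_{h,g_h}&\ell_{h,0}&a_h&x=q\wedge y<2h+1\\
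\ell_{h,g_h}&\ell_{h+1,0}&b_h&x=q\wedge y\ge2h+1
\end{array}
\]
The automaton is rigid and deterministic. Let $p,q\ge0$ be arbitrary reals. In each reachable state outside $f$, exactly one edge can be taken, and its delay is unique. If $p=0$, the only accepted word is $(a_0,0)(\#,0)$. If $p>0$, every cycle takes positive time and is eventually left. So $\Sch$ is a schedule, and $w_\pi$ is defined for real valuations as well.

Assume $p>0$, and let $\tau_h$ be the timestamp of $b_h$. The events labelled $a_0$ form a prefix of $w_\pi$ and occur at times $0,p,\dots,Hp$, where $H=\lceil1/p\rceil-1$. For $h\ge1$, consider the times $\tau_{h-1}+l\lambda_h$ with $l\ge1$. The letter $a_h$ occurs at those below $2h+1$, and $\tau_h$ is the first of the others. Define
\[
O_i=\{u\in\{0,\dots,H\}\mid a_{2i}\text{ occurs at time }up+4i\}.
\]
Since $4i\le up+4i<4i+1$ for $0\le u\le H$,
\begin{equation}\label{eq_obs}
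\text{if }\tau_{2i-1}<4i,\text{ then }O_i=\{u\in\{0,\dots,H\}\mid up+4i-\tau_{2i-1}\in\lambda_{2i}\Z\}.
\end{equation}
We say that $\pi$ \emph{produces} a placement if, for each $i$, the set $O_i$ is the class of $X_i$ restricted to $\{0,\dots,H\}$.

\begin{lemma}\label{lem_sound}
Let $p,q>0$ be real. If $\tau_{2i-1}<4i$ and $|O_i|\ge2$ for all $i$, then $\pi$ produces a placement for some pair.
\end{lemma}

\begin{proof}
By~\eqref{eq_obs}, two distinct elements $u,u'$ of $O_1$ satisfy $(u-u')p\in(q+j_1p)\Z$. Hence $q/p$ is rational. Write it as $Q/P$ in lowest terms. Then $p/\lambda_{2i}=P/M_{j_i}$ is also in lowest terms. So for all integers $u,u'$, we have $(u-u')p\in\lambda_{2i}\Z$ if, and only if, $M_{j_i}\mid u-u'$. By~\eqref{eq_obs}, the non-empty set $O_i$ is the restriction of one class modulo $M_{j_i}$.
\end{proof}

The schedule cannot guess the phases of its bursts. The next lemma shows that scaling both parameters by a common factor sets all these phases independently.

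\begin{lemma}\label{lem_complete}
Let $(P,Q)$ be a pair with $(K+m)!\mid P$. For every placement and every $H_0$, there is $N$ such that the valuation $p=P/N$, $q=Q/N$ produces this placement, with $H\ge H_0$ and $\tau_{2i-1}<4i$ for all $i$.
\end{lemma}

\begin{proof}
Let $s_i+M_{j_i}\Z$ be the class of $X_i$. Put $\rho_0=0$ and $\rho_i=s_iP\bmod M_{j_i}$. By~\eqref{eq_coprime}, the numbers $P,M_1,\dots,M_{K+m}$ are pairwise coprime. As $P$ is even, all $M_j$ are odd. The Chinese remainder theorem therefore gives $N>\max(M_{K+m},H_0P)$ with
\[
N\equiv0\pmod{P\,\Pi_K},\qquad 2N\equiv\rho_{i-1}-\rho_i\pmod{M_{K+i}}\quad(1\le i\le m).
\]
Then $H=N/P-1\ge H_0$.

Let $\sigma_h=N(\tau_h-2h-1)$. This is the amount by which burst $h$ overruns time $2h+1$, in units of $1/N$. Since $P\mid N$, we have $\sigma_0=0$. If $\sigma_{h-1}$ is an integer in $[0,N)$, then burst $h$ starts before time $2h$. Its period is $M_{g_h}/N$, so
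\[
\sigma_h=(\sigma_{h-1}-2N)\bmod M_{g_h},
\]
which is again an integer in $[0,N)$.

Assume inductively that $\sigma_{2i-2}=\rho_{i-1}$. Then $\sigma_{2i-1}\equiv\rho_i\pmod{M_{K+i}}$, and $0\le\rho_i<M_{j_i}<M_{K+i}$ gives $\sigma_{2i-1}=\rho_i$. Since $M_{j_i}\mid N$, we also get $\sigma_{2i}=\rho_i$.

Thus $\tau_{2i-1}=4i-1+\rho_i/N<4i$ for all $i$. By~\eqref{eq_obs}, a point $u\le H$ belongs to $O_i$ if, and only if, $M_{j_i}\mid uP+N-\rho_i$. This is equivalent to $u\equiv s_i\pmod{M_{j_i}}$.
\end{proof}

\subsection{The Reduction}

We use Kamp's theorem in the following form~\cite{Kam68,GPSS80}. From a first-order sentence over $<$ and unary predicates $X_1,\dots,X_m$, one can compute a formula built from the $X_i$ by Boolean connectives and the untimed strict until, which holds at the first position of exactly those non-empty finite words that satisfy the sentence.

For $e\ge1$, let $\theta_e$ be the sentence stating that $\exists u\,(u=e\wedge\theta(u))$ and that each $X_i$ has at least two elements. Let $\chi_e$ be the corresponding temporal formula. We translate it into MTL by a map $\chi\mapsto\chi'$ that commutes with the Boolean connectives and satisfies
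\[
X_i'=\F_{=4i}\,a_{2i},\qquad(\chi_1\U\chi_2)'=\chi_1'\,\U_{<1}\,(a_0\wedge\chi_2').
\]
Let $p>0$. The events labelled $a_0$ form a prefix of $w_\pi$ of duration less than $1$. By induction on $\chi$, the formula $\chi'$ holds at the event $(a_0,up)$ if, and only if, $\chi$ holds at $u$ in $(\{0,\dots,H\},<,O_1,\dots,O_m)$. In particular, $w_\pi\models\chi_e'$ if, and only if, this structure satisfies $\theta_e$. Finally, define
\[
\varphi_e=\bigwedge_{i=1}^m\F_{<4i}\,b_{2i-1}\ \wedge\ \G_{<4}\neg\F_{=0}\true\ \wedge\ \chi_e' .
\]

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Suppose that $w_\pi\models\varphi_e$ for a real valuation $\pi$. Then $b_1$ occurs before time $4$, and so $p>0$. The event preceding $b_1$ is labelled $\#$ and occurs $q$ time units earlier, so the middle conjunct gives $q>0$. Moreover, $\tau_{2i-1}<4i$ for all $i$, and the sets $O_i$ satisfy $\theta_e$. By Lemma~\ref{lem_sound}, they come from a placement. Lemma~\ref{lem_dio}(1) yields $e\in E$.

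Conversely, let $e\in E$. Lemma~\ref{lem_dio}(2), with $J=K+m$, gives a pair and a placement under which $\theta_e$ holds for all $H\ge H_0$, for some $H_0$. Lemma~\ref{lem_complete} gives a rational valuation $\pi$ that produces this placement, with $H\ge H_0$ and $\tau_{2i-1}<4i$ for all $i$. As $p,q>0$, the timestamps of $w_\pi$ are strictly increasing. Hence $w_\pi\models\varphi_e$.

Thus $e\mapsto\varphi_e$ reduces $E$ to the problem, for rational and for real parameters. For rational parameters the problem is in $\Sigma^0_1$, since we can enumerate the valuations and evaluate $\varphi$ on each $w_\pi$.
\end{proof}

\begin{corollary}\label{cor_one}
There is a deterministic flat automaton with one clock $x$ and two parameters $p,q$, whose only guards are $x=0$, $x=p$ and $x=q$, for which both existential and universal MTL-model checking are undecidable.
\end{corollary}

\begin{proof}
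Obtain $\A$ from $\Sch$ by deleting the clock $y$ with all its constraints, the conjunct $x>0$, and the edge from $\ell_0$ to $f$. Every accepted word starts at time $0$. The deleted constraints on $y$ are therefore expressed by
\[
\psi=\bigwedge_{h=0}^{2m}\bigl(\neg\F_{\ge2h+1}\,a_h\wedge\F_{\ge2h+1}\,b_h\bigr).
\]
If $p>0$, then $w_\pi$ is the only word of $L_\pi(\A)$ that satisfies $\psi$, and no word of $L_\pi(\A)$ satisfies $\F_{=0}b_0$. If $p=0$, then $L_\pi(\A)$ is non-empty, and all its words satisfy $\F_{=0}b_0$ and violate $\psi$. Hence
\begin{align*}
e\in E&\iff L_\pi(\A)\subseteq L\bigl(\neg\F_{=0}b_0\wedge(\psi\to\varphi_e)\bigr)\text{ for some }\pi,\\
e\notin E&\iff L_\pi(\A)\subseteq L(\psi\to\neg\varphi_e)\text{ for every }\pi.\qedhere
\end{align*}
\end{proof}

\section{Decidable Cases}

The reduction uses two parameters, non-integer parameter values, and punctual intervals. We show that each of these is necessary.

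\begin{theorem}\label{thm_onepar}
Existential and universal MTL-model checking are decidable for rigid automata with one parameter.
\end{theorem}

\begin{theorem}\label{thm_mitl}
For schedules with any number of parameters, existential and universal model checking are decidable (i) for MITL formulae, and (ii) for MTL formulae if the parameters range over $\N$.
\end{theorem}

\subsection{Runs of Rigid Automata}\label{sec_runs}

For each edge $e$ of a rigid automaton, fix a conjunct $x=c_e$ of its guard. Let $r_e$ be the value of $x$ after $e$, that is, $0$ if $e$ resets $x$ and $c_e$ otherwise. If $e'$ follows $e$ in a run, the delay between them is $c_{e'}-r_e$. If $e'$ is the first edge, its delay is $c_{e'}$.

By flatness, the non-empty paths from an initial to a final location are the instances of finitely many computable \emph{schemes}
\[
u_0\,v_1^{n_1}\,u_1\cdots v_k^{n_k}\,u_k\qquad(k\ge0,\ \ n_1,\dots,n_k\ge1),
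\]
where the $u_i$ are paths and the $v_i$ are simple cycles. By giving separate schemes to paths that traverse a cycle at most once, we may assume that $u_{i-1}$ ends with a copy of $v_i$.

A \emph{slot} is a position in the edge sequence $u_0v_1u_1\cdots v_ku_k$. In an instance, a slot of $v_i$ occurs $n_i$ times and every other slot occurs once. All occurrences of a slot are preceded by the same edge. So each slot has a fixed delay, which is an integer linear combination of $1$ and the parameters.

An instance is a successful run if, and only if, all slot delays are non-negative, the constraints on $x$ of each edge $e$ hold for $x=c_e$, and the constraints on $y$ hold for the resulting timestamps. As guards are convex, the last condition need only be checked at the first and the last occurrence of each slot.

\subsection{One Parameter}

We use the following result of Weispfenning~\cite{Wei99}. The first-order theory of $(\R,\Z,+,<)$ is decidable, and every subset of $\R$ definable in it without real constants meets each interval $[-n,n]$ in a finite union of intervals with rational endpoints. In particular, such a set contains a rational number if it is non-empty.

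\begin{proof}[Proof of Theorem~\ref{thm_onepar}]
Let $p$ be the parameter, and let $\kappa$ bound all finite constants in $\A$ and $\varphi$. Fix a scheme with $\ell$ slots. We describe a position of an instance by its slot and its iteration number. The set of positions and their order are then definable from $n_1,\dots,n_k$ in linear integer arithmetic. The timestamp of a position $i$ is $t_i=C_i+D_ip$, where, for each slot, $C_i$ and $D_i$ are integer affine functions of $n_1,\dots,n_k$ and the iteration number. We add a dummy initial position with $C_i=D_i=0$, so that the constraints on $y$ also become constraints on differences of timestamps.

Assume that the slot delays are non-negative, and let $i$ precede $j$. The positions in $(i,j]$ split into complete iterations of cycles and at most $2\ell$ further positions. The duration of a complete iteration of a cycle $v$ is $\sum_{e\in v}(c_e-r_e)$, the sum of $c_e$ over the resetting edges of $v$. Its constant term and its coefficient of $p$ are both non-negative. Each further position has a non-negative delay whose constant term has absolute value at most $\kappa$. Let $S$ be the sum of the constant terms of the complete iterations. Then
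\[
0\le S\le t_j-t_i,\qquad|C_j-C_i-S|\le2\ell\kappa .
\]
Hence $C_j-C_i\ge-2\ell\kappa$. If $C_j-C_i>(2\ell+1)\kappa$, then $t_j-t_i>\kappa$, which settles every comparison with a constant $c\le\kappa$. Otherwise $C_j-C_i$ has one of finitely many values $C$. For $p>0$ and $z=1/p$ we then have
\[
t_j-t_i\sim c\iff(C-c)\,z+(D_j-D_i)\sim0 ,
\]
and for fixed $C$ this is a linear condition. The conditions on the slot delays and on $x$ are linear in $z$ as well.

So we can express in $(\R,\Z,+,<)$ that an instance is a successful run. By writing out the semantics of MTL, we can also express that its word satisfies $\varphi$. We quantify over $n_1,\dots,n_k$ and take the conjunction over all schemes. This defines the set of all $z>0$ such that $L_\pi(\A)\subseteq L(\varphi)$ for $p=1/z$. We can decide whether this set, or its complement in $(0,\infty)$, contains a rational. For $p=0$ the timestamps are the $C_i$, and the same theory decides the inclusion.
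\end{proof}

\subsection{Non-Punctual Formulae and Integer Parameters}

Here we use the theorem of Bel'tyukov and Lipshitz~\cite{Bel80,Lip78} that the existential theory of $(\Z,0,1,+,<,\mid)$ is decidable, where $\mid$ is the divisibility relation.

\begin{proof}[Proof of Theorem~\ref{thm_mitl}]
It suffices to decide whether $w_\pi\models\varphi$ for some $\pi$.

(i) Write the parameter values as $P_1/N,\dots,P_r/N$, with integers $P_j\ge0$ and $N\ge1$, and measure time in units of $1/N$. Fix a scheme. The duration $\Lambda_i$ of one iteration of $v_i$ is a linear form in $N,P_1,\dots,P_r$. If an instance is a successful run, then $\Lambda_i>0$, since otherwise increasing $n_i$ would give a second accepted word. We may therefore replace $n_i$ by the variable $T_i=n_i\Lambda_i$, subject to
\begin{equation}\label{eq_div}
\Lambda_i>0,\qquad T_i>0,\qquad\Lambda_i\mid T_i .
\end{equation}
Put $\Lambda_s=\Lambda_i$ for a slot $s$ of $v_i$, and $\Lambda_s=N$ for all other slots. The slot $s$ occurs once at each of the times $\fst_s,\fst_s+\Lambda_s,\dots,\lst_s$, where $\fst_s$ and $\lst_s$ are linear forms in the variables $N,P_j,T_i$. Thus an instance is a successful run exactly when~\eqref{eq_div} and finitely many linear constraints hold. We assume these conditions from now on. We write $(s,t)$ for the occurrence of $s$ at time $t$, and call $\fst_s+\Lambda_s\Z$ the \emph{grid} of $s$.

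A \emph{term} is built from the variables $N,P_j,T_i$ and integer constants by addition, subtraction, rounding down to a multiple of some $\Lambda_s$, and the conditional ``if $\tau\ge0$ then $\tau'$ else $\tau''$''. Let $t$ be a further integer variable, which does not occur in terms. A \emph{simple condition} is a Boolean combination of inequalities $t\ge\tau$ and $\tau\ge0$, where $\tau$ ranges over terms. A \emph{simple function} of $t$ is given by finitely many cases, each with a simple condition and a value of the form $\tau$ or $t+\tau$. Simple functions are closed under minimum, maximum and the addition of terms. A comparison of two simple functions is a simple condition.

\medskip\noindent\emph{Claim.} For every MITL formula $\psi$ and every slot $s$, we can compute a simple condition that is true of an occurrence $(s,t)$ if, and only if, $\psi$ holds there.

\medskip
The proof is by induction on $\psi$. Letters and Boolean connectives are immediate. Let $\psi=\psi_1\U_I\psi_2$, where $I$ has endpoints $a<b\le\infty$.

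A \emph{segment} $V$ is given by a slot $s_V$ and terms $\alpha_V\ge\fst_{s_V}$ and $\beta_V\le\lst_{s_V}$ with values in the grid of $s_V$. It consists of the occurrences of $s_V$ with timestamps in $[\alpha_V,\beta_V]$, and it may be empty. The positions that satisfy $\psi_2$ form a computable finite union of segments, and so do the positions that violate $\psi_1$. To see this, put the conditions given by the induction hypothesis into disjunctive normal form. In each disjunct, take the largest lower bound and the smallest upper bound on $t$, including $\fst$ and $\lst$, and round them inwards to the grid. Use conditionals to make the segment empty if a conjunct without $t$ fails.

For slots $s$ and $s'$, we define a simple function $\nx_{s,s'}$. If $s$ and $s'$ belong to the same $v_i$, then $\nx_{s,s'}(t)=t+\delta$, where $\delta$ is the sum of the slot delays around the cycle from $s$ to the next visit of $s'$. Otherwise it is $\fst_{s'}$ if $s'$ comes strictly later than $s$ in the scheme, and $\lst_{s'}+\Lambda_{s'}$ if not. For an occurrence $(s,t)$, this value lies in the grid of $s'$. An occurrence $(s',t')$ comes strictly after $(s,t)$ if, and only if, $t'\ge\nx_{s,s'}(t)$.

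Fix an occurrence $(s,t)$. For a segment $V$, put $f_V=\max(\alpha_V,\nx_{s,s_V}(t))$. The segment contains a position after $(s,t)$ if, and only if, $f_V\le\beta_V$, and in that case $(s_V,f_V)$ is the first such position.

Now let $W$ be one of the segments for $\psi_2$, and write $\Lambda=\Lambda_{s_W}$. Call a position of $W$ a \emph{candidate} if it comes after $(s,t)$ and $\psi_1$ holds at all positions strictly between the two. Let $f=f_W$. Let $g$ be the minimum of $\beta_W$ and of the values $\nx_{s_V,s_W}(f_V)-\Lambda$, where $V$ ranges over the segments for $\neg\psi_1$ with $f_V\le\beta_V$. Then $f$ and $g$ are simple functions of $t$, and the timestamps of the candidates are exactly
\[
f,\ f+\Lambda,\ \dots,\ g .
\]
There are none if $f>g$. Otherwise $f\ge t$. It remains to express that one of these timestamps lies in $t+N\cdot I$. We distinguish two cases.
\begin{itemize}
\item Let $\Lambda<N$. We require that $f\le g$, that $f-t$ satisfies the upper bound of $N\cdot I$, and that $g-t$ satisfies its lower bound. This is clearly necessary. For sufficiency, take the first candidate that satisfies the lower bound. If it is $f$, we are done. Otherwise its predecessor is at most $t+aN$, so the candidate is less than $t+(a+1)N\le t+bN$. This step uses that $I$ is not punctual.
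\item Let $\Lambda\ge N$. If there is a candidate, then $f+(a+1)\Lambda>t+aN$. So if some candidate lies in $t+N\cdot I$, then one of the first $a+2$ does. We take the disjunction, over $0\le l\le a+1$, of the condition that $f+l\Lambda\le g$ and $f+l\Lambda-t\in N\cdot I$.
\end{itemize}
Both conditions are simple, and so is the case distinction. The disjunction over all $W$ proves the claim.

\medskip
Apply the claim to $\varphi$ and the first slot $s$, substitute $\fst_s$ for $t$, and add the conditions for being a successful run. Name each subterm by a fresh variable. The result $\rho$ of rounding $\tau$ down to a multiple of $\Lambda$ is defined by $\Lambda\mid\rho$ and $\rho\le\tau<\rho+\Lambda$, and the other operations have quantifier-free linear definitions. We obtain one existential sentence over $(\Z,0,1,+,<,\mid)$ for each scheme. One of these sentences is true if, and only if, $w_\pi\models\varphi$ for some $\pi$.

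(ii) For integer parameter values, all timestamps are integers. We may then replace $[0,0]$ by $[0,1)$, and $[c,c]$ by $(c-1,c+1)$ for $c\ge1$, without changing the truth of the formula. Now apply (i) with the additional constraint $N=1$.
\end{proof}

\section{Discussion}

The undecidability found in~\cite{Qua14} persists when the system has no choices left, at the price of a second parameter and a clock that is never reset. This differs from the situation for Freeze LTL and one-counter machines, where a single computation makes model checking decidable~\cite{DLS08}.

Theorem~\ref{thm_main} and Corollary~\ref{cor_one} cannot be merged into a result about one-clock schedules. Without $y$, whether an instance of a scheme is a run does not depend on the numbers $n_i$. A one-clock schedule therefore uses only schemes with $k=0$. Its words have bounded length, and model checking reduces to linear arithmetic over the rationals.

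Quaas suggests that parametric equality constraints are a source of undecidability. By Theorem~\ref{thm_mitl}, for schedules they cause undecidability only in combination with punctual intervals in the formula.

We have not tried to minimize the number of bursts in $\Sch$, which depends on the polynomial $D$, and we do not know the least number of cycles that gives undecidability. We also leave open whether existential MITL-model checking is decidable for rigid automata with several parameters that are not schedules.

\end{document}
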